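# THE ZERO DUALITY GAP PROPERTY FOR QUASI-HEMIVARIATIONAL INEQUALITIES WITH NONCOMPACT CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long and Zeng proved the zero duality gap property for an optimal control problem governed by a quasi-hemivariational inequality. They assumed that the loads converge strongly and the constraint sets Mosco-converge along every weakly convergent sequence of controls. For costs that are uniformly continuous on bounded sets, we show that these assumptions, and the weak lower semicontinuity of the cost, are needed only along certain degenerate sequences. In Hilbert spaces, with a fixed constraint set, a linear control operator, semiconvex superpotentials and weakly lower semicontinuous costs that are Lipschitz on bounded sets, we give a necessary and sufficient condition for the gap to vanish for all admissible data. No operator is assumed to be compact there. In the same setting we characterize the existence of an exact Lagrangian.

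2020 *Mathematics Subject Classification:* 47J20; 49J40; 49N15

*Keywords:* quasi-hemivariational inequality, nonlinear Lagrangian, optimal control, zero duality gap, exact penalty

## 1. INTRODUCTION

A variational inequality can be written as a single scalar constraint by means of a gap function, so Lagrangian methods apply to its optimal control. Rubinov, Huang and Yang [11] related the zero duality gap property to the lower semicontinuity of a perturbation function. Zhou, Yang and Teo [17] used this approach for variational inequalities of monotone type, and Wang et al. [14] for mixed quasi-variational inequalities. Long and Zeng [8] treated quasi-hemivariational inequalities. Later, Chadli et al. [2] studied augmented Lagrangians for mixed quasi-equilibrium problems, also using Mosco convergence.

The proof in [8] passes to a weak limit of approximate solutions. It therefore requires a strongly continuous control operator and constraint sets that Mosco-converge whenever the controls converge weakly. The latter requirement already fails for an obstacle controlled in $H_0^1$. A different approach rests on error bounds for strongly monotone problems; see [7, 9, 15] for bilevel programs and [5] for variational-hemivariational inequalities. Strong monotonicity, however, excludes multiple states.

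The purpose of this paper is to determine how much compactness is needed. We correct an approximate solution by moving the state and the control together. This succeeds unless some direction lacks both strong monotonicity and an admissible action of the control. We call a sequence of controls *degenerate* when this obstruction occurs asymptotically. There are two main results.

First, for costs that are uniformly continuous on bounded sets, the weak continuity hypotheses of [8] on the load, the constraints and the cost are needed only along degenerate sequences (Theorem 2). Theorem 2 also contains [8, Theorems 2 and 3], read as explained in Remarks 1 and 2.

Second, consider Hilbert spaces, a fixed constraint set, a linear control operator and semiconvex superpotentials. For the class of data in Definition 3, Theorems 4 and 5 give necessary and sufficient conditions for the zero duality gap property and for exactness. For instance, let the controls be unconstrained, the trace operator compact and the main operator strongly monotone. Then the gap always vanishes if and only if the control operator $B$ is compact or the usual smallness condition holds on $\ker B^*$. We claim no converse for moving constraint sets.

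Our nondegeneracy condition is related to the coderivative criterion for metric regularity [6] and to the positivity of coderivatives of maximal monotone operators [10]. For smooth nonmonotone equations, Vexler [13] excludes a similar obstruction by unique continuation to obtain normal optimality systems.

The paper is organized as follows. Section 2 sets up the problem. Section 3 constructs exact solutions near approximate ones. Section 4 proves the sufficient conditions, and Section 5 the characterizations. The last section contains corollaries and an example.

## 2. PRELIMINARIES

Let $X\ne\{0\}$, $V$ and $E$ be real reflexive Banach spaces, and let $U\subset V$ be nonempty, closed and convex. Products carry the sum norm, and semicontinuity is understood sequentially. Let $K:U\to2^X$, $A:K(U)\to X^*$, $B:U\to X^*$, $f:K(U)\times K(U)\to\mathbb R$, $J:E\to\mathbb R$ and $\gamma:X\to E$. We use the following hypotheses.

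$(H_K)$: every $K(w)$ is nonempty, closed and convex.

$(H_A)$: $A$ maps bounded sets to bounded sets and is pseudomonotone in the following sense. If $u_n\in K(U)$, $u_n\rightharpoonup u\in K(w)$ and $\limsup\langle Au_n,u_n-u\rangle\le0$, then $\langle Au,u-v\rangle\le\liminf\langle Au_n,u_n-v\rangle$ for all $v\in K(w)$.

$(H_f)$: $f(u,u)=0$, $f(u,\cdot)$ is convex on each $K(w)$, and $\limsup f(u_n,v_n)\le f(u,v)$ whenever $u_n\rightharpoonup u$ and $v_n\to v$ in $K(U)$.

$(H_J)$: $J$ is locally Lipschitz.

$(H_\gamma)$: $\gamma$ is linear and compact.

We write $(H)$ for these five hypotheses. Clarke's derivative $J^\circ(z;y)$ is sublinear in $y$ and jointly upper semicontinuous (u.s.c.) [3]. Put
$$\Psi(u,v)=\langle Au,v-u\rangle+f(u,v)+J^\circ(\gamma u;\gamma v-\gamma u),\qquad \Psi_w(u,v)=\Psi(u,v)+\langle Bw,v-u\rangle,$$
$$S(w)=\{u\in K(w):\Psi_w(u,v)\ge0\ \ \forall v\in K(w)\},\qquad G=\{(w,u):w\in U,\ u\in K(w)\}.$$
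Given $\mathcal J:G\to\mathbb R_+$, we consider the problem
$$\min\mathcal J(w,u)\quad\text{subject to}\quad w\in U,\ u\in S(w).\tag{2.1}$$

Fix $\rho\in[1,\infty]$ and define, for $(w,u)\in G$ and $y\ge0$,
$$g_w(u)=\sup\{-\Psi_w(u,v):v\in K(w),\ \|v-u\|\le\rho\},$$
$$\beta(y)=\inf\{\mathcal J(w,u):(w,u)\in G,\ g_w(u)\le y\}.$$
Then $g_w(u)\ge0$. Since $\Psi_w(u,\cdot)$ is convex and vanishes at $u$,
$$\Psi_w(u,v)\ge-\max\{1,\|v-u\|\}\,g_w(u),\qquad\forall v\in K(w).\tag{2.2}$$
Thus $g_w(u)=0$ exactly when $u\in S(w)$, and $\beta(0)$ is the value of (2.1). We assume the following of the cost.

$(H_{\mathcal J})$: $\beta(0)<\infty$, and for some $y_0>0$ the set
$$Z=\{(w,u)\in G:\mathcal J(w,u)\le\beta(0)+1,\ g_w(u)\le y_0\}$$
is bounded.

**Definition 1.** Throughout, $P:\mathbb R_+^2\to\mathbb R_+$ satisfies $P(y,0)=y$ and $P(y,z)\ge\max\{y,az\}$ for some $a>0$. With $P(y,\infty)=\infty$ and $0\cdot\infty=0$, the *dual function* is
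$$F_P(d)=\inf_{(w,u)\in G}P(\mathcal J(w,u),d\,g_w(u)),\qquad d\ge0.$$
The *zero duality gap property* is the equality $\sup_{d\ge0}F_P(d)=\beta(0)$.

Clearly $\min\{\beta(y),ady\}\le F_P(d)\le\beta(0)$ for $y>0$. Hence, as in [11],
$$\beta(0+):=\lim_{y\downarrow0}\beta(y)\le\sup_{d\ge0}F_P(d)\le\beta(0).\tag{2.3}$$

*Remark 1.* For $\rho=\infty$ this is the scheme of [8], with two corrections. The sign in [8, (2.3)] has to be reversed for the zero set of $g_w$ to be $S(w)$. Also, the two conditions on $P$ are compatible only for $y\ge0$, so we normalize the cost to be nonnegative.

Recall that $K(w_n)$ *Mosco-converges* to $K(w)$ if weak cluster points of sequences $u_n\in K(w_n)$ lie in $K(w)$ and every point of $K(w)$ is the strong limit of such a sequence.

We now fix two auxiliary objects. The first is a function $q:X\to[-\infty,\infty)$ such that
$$\Psi(u,v)+\Psi(v,u)\le-q(v-u),\qquad\forall w\in U,\ u,v\in K(w).\tag{2.4}$$
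The choice $q\equiv-\infty$ is always allowed. Suppose that $A$ is monotone with modulus $m_A\ge0$, that $f(u,v)+f(v,u)\le0$, and that $J+\frac{m_J}2\|\cdot\|^2$ is convex on a Hilbert space $E$. Then we may take
$$q(x)=m_A\|x\|^2-m_J\|\gamma x\|^2,\qquad m_A,m_J\ge0.\tag{2.5}$$
For general $E$, this choice is valid under the usual condition $J^\circ(z;z'-z)+J^\circ(z';z-z')\le m_J\|z-z'\|^2$. We do not impose the smallness condition $m_J\|\gamma\|^2<m_A$.

The second object is a family of bounded, closed, convex sets $H(w)\subset X^*$ containing $0$, with the following property. For $h\in H(w)$ and $t\in(0,1]$ there is $w'\in U$ such that
$$\|w'-w\|\le t,\qquad K(w')=K(w),\qquad Bw'=Bw+th.\tag{2.6}$$
The choice $H(w)=\{0\}$ is always allowed. If $K$ is constant and $B$ is linear and bounded, we may take
$$H(w)=\{B(p-w):p\in U,\ \|p-w\|\le1\}.\tag{2.7}$$
Write $\sigma_H(x)=\sup_{h\in H}\langle h,x\rangle$ and $\sigma_w=\sigma_{H(w)}\ge0$.

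**Definition 2.** For $\eta\in(0,1]$ let
$$\mu_\eta(w)=\sup_{0<r\le\eta}\ \inf_{\|x\|=r}\,[q(x)+\eta\sigma_w(x)].$$
A sequence $\{w_n\}\subset U$ is *degenerate* if $\limsup\mu_\eta(w_n)\le0$ for some $\eta\in(0,1]$.

For (2.5), degeneracy is described by the index
$$\kappa(w)=\inf_{\|v\|=1}\max\{q(v),\sigma_w(v)\}\ge0.$$

**Lemma 1.** *Let $q$ be given by (2.5) and put $m=m_J\|\gamma\|^2$.*

*(a) If $0\in H$ and $\max\{q,\sigma_H\}\ge c>0$ on the unit sphere, then $q(x)+(1+m/c)r\,\sigma_H(x)\ge cr^2$ whenever $\|x\|=r>0$.*

*(b) A sequence $\{w_n\}$ is degenerate if and only if $\kappa(w_n)\to0$.*

*Proof.* (a) This is clear if $q(x/r)\ge c$. Otherwise $\sigma_H(x)\ge cr$, and we use $q(x)\ge-mr^2$.

(b) Homogeneity gives $\mu_\eta(w)\le2\eta^2\kappa(w)$. If $\kappa(w)\ge c>0$, then (a) gives $\mu_\eta(w)\ge c\eta^2(1+m/c)^{-2}$. These two bounds prove the claim. □

## 3. EXISTENCE OF SOLUTIONS

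In this section we show that an approximate solution is close to an exact solution for a slightly different load.

**Lemma 2.** *Assume $(H)$. Let $u,v\in K(w)$, and let $u_n,\bar u_n,v_n\in K(U)$ satisfy $u_n\rightharpoonup u$, $\bar u_n\to u$, $v_n\to v$ and $\liminf\Psi(u_n,\bar u_n)\ge0$. Then $\limsup\Psi(u_n,v_n)\le\Psi(u,v)$.*

*Proof.* Put $\Lambda(u,v)=f(u,v)+J^\circ(\gamma u;\gamma v-\gamma u)$. By $(H_f)$, $(H_J)$ and $(H_\gamma)$,
$$\limsup\Lambda(u_n,v_n)\le\Lambda(u,v),\qquad\limsup\Lambda(u_n,\bar u_n)\le0.$$
The second inequality gives $\limsup\langle Au_n,u_n-\bar u_n\rangle\le0$. Since $\{Au_n\}$ is bounded, we may replace $\bar u_n$ by $u$ and $v_n$ by $v$ in the terms containing $A$. Now apply $(H_A)$ and the first inequality. □

**Theorem 1.** *Assume $(H)$ and let $(w,u)\in G$.*

*(a) If $K(w)$ is bounded, then $S(w)\ne\varnothing$.*

*(b) Let $H\subset X^*$ be nonempty, bounded, closed and convex. Let $0<r\le1$ and $t>0$, and suppose that*
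$$g_w(u)<\inf_{\|x\|=r}[q(x)+t\sigma_H(x)].\tag{3.1}$$
*Then there are $h\in H$ and $u'\in K(w)$ with $\|u'-u\|<r$ and*
$$\Psi(u',v)+\langle Bw+th,v-u'\rangle\ge0,\qquad\forall v\in K(w).\tag{3.2}$$

*Proof.* We begin with (b). Let $D=\{v\in K(w):\|v-u\|\le r\}$. On the weakly compact convex set $D\times H$ define
$$\Theta((x,h),(v,k))=\Psi_w(x,v)+t\langle h,v-u\rangle-t\langle k,x-u\rangle.$$
We find $z$ with $\Theta(z,\cdot)\ge0$ by the method of Brézis, Nirenberg and Stampacchia [1].

The function $\Theta$ vanishes on the diagonal and is convex in its second argument. It is norm u.s.c. in its first argument, by Lemma 2 with $\bar u_n=u_n$. Ky Fan's inequality [4] states that, for such a function, every nonempty compact convex set contains a point $z$ with $\Theta(z,\cdot)\ge0$ on that set. Applying it to convex hulls, we see that
$$W_Y=\{z\in D\times H:\Theta(z,y)\ge0\ \ \forall y\in Y\}\ne\varnothing$$
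for every finite $Y\subset D\times H$. By weak compactness, some $z=(u',h)$ lies in the weak closure of every $W_Y$.

Fix $y\in D\times H$. The weak closure of a bounded subset of a reflexive space coincides with its weak sequential closure. Hence there are $z_n=(x_n,h_n)\in W_{\{z,y\}}$ with $z_n\rightharpoonup z$. From $\Theta(z_n,z)\ge0$ we get $\liminf\Psi(x_n,u')\ge0$. Lemma 2 then gives $\Theta(z,y)\ge\limsup\Theta(z_n,y)\ge0$.

Taking $y=(v,h)$ proves (3.2) for $v\in D$. Taking $y=(u,k)$ for all $k\in H$ gives $\Psi_w(u',u)\ge t\sigma_H(u'-u)$. By (2.4),
$$g_w(u)\ge-\Psi_w(u,u')\ge q(u'-u)+t\sigma_H(u'-u).$$
So (3.1) forces $\|u'-u\|<r$. For $v\in K(w)$ we therefore have $u'+s(v-u')\in D$ for small $s>0$, and convexity extends (3.2) to $v$.

For (a), use the construction of $z$ with $D=K(w)$ and $H=\{0\}$. □

## 4. OPTIMAL CONTROL

**Theorem 2.** *Assume $(H)$ and $(H_{\mathcal J})$. Suppose that, for every degenerate sequence with $w_n\rightharpoonup w$,*

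*(i) $Bw_n\to Bw$;*

*(ii) $K(w_n)$ Mosco-converges to $K(w)$;*

*(iii) $\mathcal J(w,u)\le\liminf\mathcal J(w_n,u_n)$ whenever $u_n\in K(w_n)$ and $u_n\rightharpoonup u$.*

*Unless all sequences in $U$ are degenerate, suppose also that $\mathcal J$ is uniformly continuous on bounded subsets of $G$. Then the zero duality gap property holds for every $P$. If all sequences are degenerate, then (2.1) has a solution.*

*Proof.* By (2.3), it suffices to prove $\beta(0)\le\beta(0+)$. Choose $(w_n,u_n)\in G$ with
$$g_{w_n}(u_n)\to0,\qquad\mathcal J(w_n,u_n)\to\beta(0+).\tag{4.1}$$
These pairs eventually lie in $Z$, so we may assume that $w_n\rightharpoonup w\in U$ and $u_n\rightharpoonup u$.

*Case 1: $\{w_n\}$ has a degenerate subsequence.* Pass to it. By (ii), $u\in K(w)$, and for $v\in K(w)$ there are $\bar u_n,v_n\in K(w_n)$ with $\bar u_n\to u$ and $v_n\to v$. By (2.2) and (i),
$$\liminf\Psi(u_n,\bar u_n)\ge0,\qquad\liminf\Psi(u_n,v_n)\ge-\langle Bw,v-u\rangle.$$
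Lemma 2 gives $\Psi_w(u,v)\ge0$. Thus $u\in S(w)$, and (iii) yields $\beta(0)\le\mathcal J(w,u)\le\beta(0+)$. In particular, $(w,u)$ solves (2.1).

*Case 2: no subsequence is degenerate.* Fix $\eta\in(0,1]$. Then $\liminf\mu_\eta(w_n)>0$, so $g_{w_n}(u_n)<\mu_\eta(w_n)$ for large $n$. Apply Theorem 1(b) with $H=H(w_n)$, $t=\eta$ and a suitable $r\le\eta$. By (2.6), we obtain $w_n'\in U$ and $u_n'\in S(w_n')$ with $\|w_n'-w_n\|\le\eta$ and $\|u_n'-u_n\|\le\eta$.

All these pairs lie in a bounded subset of $G$ that is independent of $\eta$. If $\omega$ is the modulus of continuity of $\mathcal J$ on this set, then
$$\beta(0)\le\mathcal J(w_n,u_n)+\omega(2\eta).$$
Let $n\to\infty$ and then $\eta\to0$. □

*Remark 2.* With $q\equiv-\infty$ every sequence is degenerate, and we recover [8, Theorems 2 and 3]. Indeed, a bounded, monotone, hemicontinuous operator satisfies $(H_A)$ by Minty's argument [16]. In [8], $K$ maps bounded sets to bounded sets and $\mathcal J(w,u)\to\infty$ on $G$ as $\|w\|\to\infty$. Together with Theorem 1(a), this gives $(H_{\mathcal J})$.

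The joint semicontinuity in $(H_f)$ is used in the proof in [8], although only separate conditions are listed there. It follows from them when they hold on all of $X$. To see this, let $f(u,\cdot)$ be convex and continuous, let $f(\cdot,v)$ be weakly u.s.c., and let $u_n\rightharpoonup u$ and $v_n\to v$. The function $\sup_nf(u_n,\cdot)$ is finite, convex and l.s.c., hence bounded above by some $C$ near $v$. Convexity gives $f(u_n,v_n)\le(1-t_n)f(u_n,v)+t_nC$ with $t_n\to0$, as required.

If no bounded sequence is degenerate, conditions (i)–(iii) disappear. For (2.5) we then obtain a quantitative result.

**Theorem 3.** *Assume $(H)$ and $(H_{\mathcal J})$, and let $q$ be given by (2.5). Suppose that no bounded sequence is degenerate and that $\mathcal J$ is Lipschitz on bounded subsets of $G$. Then there is $C>0$ such that*
$$\beta(0)\le\mathcal J(w,u)+C\sqrt{g_w(u)},\qquad\forall(w,u)\in G.\tag{4.2}$$
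*Consequently:*

*(a) for $P(y,z)=y+z+\sqrt z$, we have $F_P(d)=\beta(0)$ for all $d\ge C^2$;*

*(b) for $P(y,z)=y+z$, we have $0\le\beta(0)-F_P(d)\le C^2/(4d)$ for all $d>0$.*

*Proof.* By Lemma 1(b), $\kappa(w)\ge c>0$ for $(w,u)\in Z$. For such a pair with $g=g_w(u)>0$, put $r=\sqrt{2g/c}$ and $t=(1+m/c)r$. There is $y_1\in(0,y_0]$ such that $t\le1$ if $g\le y_1$. In that case Lemma 1(a), Theorem 1(b) and (2.6) give a feasible pair within distance $r+t=O(\sqrt g)$ of $(w,u)$.

The Lipschitz property now proves (4.2) on $Z\cap\{g\le y_1\}$, the case $g=0$ being trivial. At all other points of $G$, either $\mathcal J>\beta(0)$ or $g>y_1$. So it suffices to enlarge $C$ until $C\sqrt{y_1}\ge\beta(0)$. Assertion (a) is immediate, and (b) follows from $C\sqrt g\le dg+C^2/(4d)$. □

The rate in (b) is optimal. For $X=\mathbb R$, $U=\{0\}$, $K=[0,1]$, $\Psi_0(u,v)=u(v-u)$ and $\mathcal J=1-u$, we have $g_0(u)=u^2$ and $F_P(d)=1-1/(4d)$ for $d\ge1/2$.

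## 5. NECESSARY AND SUFFICIENT CONDITIONS

In this section $X$ and $E$ are Hilbert spaces, and $X^*$ is identified with $X$. We fix $U$, bounded linear operators $B:V\to X$ and $\gamma:X\to E$, and constants $m_A,m_J\ge0$. Hypothesis $(H)$ is no longer imposed; in particular, $\gamma$ need not be compact. We use (2.5) and (2.7), and put
$$Q=m_AI-m_J\gamma^*\gamma,\qquad\lambda=\|Q\|+1,\qquad Q_\lambda=Q+\lambda I.$$
Thus $q(x)=\langle Qx,x\rangle$ and $Q_\lambda\ge I$.

**Definition 3.** The remaining data are *admissible* if:

- $K(w)\equiv K$ is nonempty, closed and convex;
- $A-m_AI:X\to X$ is monotone and hemicontinuous;
- $f(u,v)=\varphi(v)-\varphi(u)$, where $\varphi:X\to\mathbb R$ is convex and continuous;
- $J$ is locally Lipschitz and $\tilde J=J+\frac{m_J}2\|\cdot\|^2$ is convex;
- $\mathcal J\ge0$ is weakly l.s.c. on $G$, is Lipschitz on bounded sets, and satisfies $(H_{\mathcal J})$.

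Relations (2.2)–(2.4) and Lemma 1 remain valid for such data. Consider the following conditions.

$(C_1)$: no bounded sequence in $U$ is degenerate.

$(C_2)$: $q$ is weakly l.s.c., and $Bw_n\to Bw$ for every degenerate sequence with $w_n\rightharpoonup w$.

**Theorem 4.** *Let $P$ be continuous. The zero duality gap property holds for all admissible data if and only if $(C_1)$ or $(C_2)$ holds.*

**Theorem 5.** *The following are equivalent.*

*(a) $(C_1)$ holds.*

*(b) For all admissible data, (4.2) holds with some $C$.*

*(c) There is a continuous $P$ such that, for all admissible data, $F_P(d)=\beta(0)$ for some $d$.*

We first rewrite the inequality as an inclusion. For admissible data let
$$M=A-m_AI+\partial(\varphi+\tilde J\circ\gamma+I_K),\qquad T=Q+M,$$
where $I_K$ is the indicator function of $K$. Since $J^\circ(z;y)=\tilde J'(z;y)-m_J\langle z,y\rangle$, convexity shows that $y\in Tu$ if and only if $u\in K$ and $\Psi(u,v)\ge\langle y,v-u\rangle$ for all $v\in K$. In particular, $u\in S(w)$ means $-Bw\in Tu$.

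Adding an everywhere defined, monotone, hemicontinuous operator preserves maximal monotonicity [16, Chapter 32]. So $M$ and $M+Q_\lambda-I$ are maximal monotone. By Minty's theorem, $R=(T+\lambda I)^{-1}$ is a nonexpansive map defined on $X$. Put $\Gamma z=z-\lambda Rz$, so that $\Gamma z\in T(Rz)$.

Let $(w,u)\in G$ with $g_w(u)\le1$, and put $z=\lambda u-Bw$. Then
$$\Gamma z+Bw=\lambda(u-Rz),\qquad\|u-Rz\|\le\sqrt{g_w(u)}.\tag{5.1}$$
The identity is immediate, and it gives $\Psi_w(Rz,u)\ge\lambda\|u-Rz\|^2$. Hence $-\Psi_w(u,Rz)\ge\|u-Rz\|^2$ by (2.4), and the estimate follows from (2.2).

We also have
$$\kappa(w)\le(1+\|w-w'\|)\kappa(w')+\|Bw-Bw'\|,\qquad w,w'\in U.\tag{5.2}$$
Indeed, if $p\in U$ and $\|p-w\|\le1$, then $w'+(p-w')/(1+\|w-w'\|)$ belongs to $U$ and lies within distance $1$ of $w'$. This gives the analogue of (5.2) for $\sigma_w(v)$ with $\|v\|=1$, and (5.2) follows.

The next lemma replaces Theorem 1(b). Its proof is an iteration of Lyusternik–Graves type (see [6]).

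**Lemma 3.** *For admissible data and $c\in(0,1]$ there are $y_1,C>0$ with the following property. Every $(w,u)\in G$ with $\kappa(w)\ge3c$ and $g_w(u)\le y_1$ lies within distance $C\sqrt{g_w(u)}$ of a feasible pair.*

*Proof.* Choose $\delta\in(0,1]$ with $\|B\|\delta\le c$. By (5.2), $\kappa(p)\ge c$ for $p\in U$ with $\|p-w\|\le\delta$. Let $L=2\lambda(1+\lambda)+\|B\|$.

Take such a $p$ and any $z\in X$ with residual $e=\Gamma z+Bp\ne0$. Put $v=-e/\|e\|$ and let $0<t\le1$. We claim that some $(p',z')\in U\times X$, with residual $e'$, satisfies
$$\|p'-p\|+\|z'-z\|\le Lt,\qquad\|e'-e\|\le Lt,\qquad\langle e'-e,v\rangle\ge ct/2.\tag{5.3}$$
If $\sigma_p(v)\ge c$, let $\bar p$ attain the supremum defining $\sigma_p(v)$, and take $p'=p+t(\bar p-p)$ and $z'=z$.

Otherwise $q(v)\ge c$. Take $p'=p$ and $z'=z+t\zeta$, where $\zeta=Q_\lambda v-\lambda v/2$. The first two bounds hold because $\|\zeta\|\le2\lambda$. For $x=(Rz'-Rz)/t$, the monotonicity of $M$ gives $\langle\zeta,x\rangle\ge\langle Q_\lambda x,x\rangle$. Hence
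$$\lambda\langle v,x\rangle\le2\langle Q_\lambda v,x\rangle-2\langle Q_\lambda x,x\rangle\le\tfrac12\langle Q_\lambda v,v\rangle.$$
Therefore
$$t^{-1}\langle e'-e,v\rangle=\langle\zeta-\lambda x,v\rangle\ge\tfrac12\langle Q_\lambda v,v\rangle-\tfrac\lambda2=\tfrac12q(v),$$
which proves (5.3).

If $\|e\|\le1$, the choice $t=c\|e\|/(2L^2)$ gives
$$\|e'\|^2\le\|e\|^2-ct\|e\|+L^2t^2\le\Big(1-\frac{c^2}{8L^2}\Big)^2\|e\|^2.$$
Iterate from $(w,\lambda u-Bw)$, stopping if the residual vanishes. By (5.1), the initial residual has norm at most $\lambda\sqrt{g_w(u)}$. The sum of the step lengths is therefore at most $4L\lambda\sqrt{g_w(u)}/c$.

Choose $y_1\le1$ so small that this bound is at most $\delta$. Then every step is legitimate, and the iterates converge to some $(w',z')\in U\times X$ with $\Gamma z'+Bw'=0$. Thus $Rz'\in S(w')$, and the lemma holds with $C=1+4L\lambda/c$. □

For necessity we need an interpolation lemma. We use the Kirszbraun–Valentine theorem [12]: a nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.

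**Lemma 4.** *Let $\{x_n\}$ and $\{a_n\}$ be bounded sequences in $X$ with $\langle a_n-a_k,x_n-x_k\rangle\ge\alpha>0$ for $n\ne k$. Let $N_n$ be monotone linear operators with $\|N_n\|\le\nu$, where $\nu>0$. Then there are $\delta\in(0,1]$ and a monotone Lipschitz map $M_0:X\to X$ such that*
$$M_0(x_n+x)=a_n+N_nx\qquad\text{for all }n\text{ and }\|x\|\le\delta.$$

*Proof.* Let $\pi_r$ be the projection onto the closed ball of radius $r$ centered at $0$. Define
$$M_1(x_n+x)=a_n+12\nu(x-\pi_\delta x),\qquad\|x\|\le4\delta.$$
For small $\delta$ these balls are uniformly separated, and $\langle M_1u-M_1v,u-v\rangle\ge\alpha/2$ when $u,v$ lie in different balls. The map $M_1$ is bounded, and $I-\pi_\delta$ is firmly nonexpansive. Hence, for some $\theta>0$,
$$\langle M_1u-M_1v,u-v\rangle\ge\theta\|M_1u-M_1v\|^2$$
on the union of the balls. This says that $I-2\theta M_1$ is nonexpansive. Extending the latter map, we extend $M_1$ to a monotone Lipschitz map on $X$.

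Let $\chi$ equal $1$ on $[0,2\delta]$, vanish on $[3\delta,\infty)$, and be affine in between. The maps $\Phi_n(x)=\chi(\|x\|)N_nx$ are $4\nu$-Lipschitz. Put $M_0=M_1+\sum_n\Phi_n(\cdot-x_n)$, which has the required values.

Outside the closed balls of radius $3\delta$, $M_0$ coincides locally with $M_1$. On each open ball of radius $2\delta$ it is a sum of monotone maps. On the shell $3\delta/2<\|x\|<4\delta$ we have $\pi_\delta=\frac23\pi_{3\delta/2}$. So $M_1(x_n+\cdot)$ is strongly monotone there with constant $4\nu$, which compensates for $\Phi_n$. Thus $M_0$ is locally monotone and locally Lipschitz with a uniform constant. Subdividing segments gives both properties globally. □

*Proof of Theorem 4. Sufficiency.* Take $(w_n,u_n)\rightharpoonup(w,u)$ as in (4.1). If $\kappa(w_n)\not\to0$, apply Lemma 3 along a subsequence. The Lipschitz property of $\mathcal J$ then gives $\beta(0)\le\beta(0+)$.

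If $\kappa(w_n)\to0$, then $(C_1)$ fails, so $(C_2)$ holds. By (5.1) there are $\bar u_n\rightharpoonup u$ and $y_n\in T\bar u_n$ with $y_n\to-Bw$. For $\xi\in Mx$, the weak lower semicontinuity of $q$ gives
$$0\le\limsup\langle y_n-Q\bar u_n-\xi,\bar u_n-x\rangle\le\langle-Bw-Qu-\xi,u-x\rangle.$$
By maximality, $-Bw\in Tu$. Hence $\beta(0)\le\mathcal J(w,u)\le\beta(0+)$.

*Necessity.* We use data of the form
$$A=m_AI+M_0,\qquad\varphi=0,\qquad J=-\tfrac{m_J}2\|\cdot\|^2,\tag{5.4}$$
with $M_0$ monotone and continuous. For these data, $\Psi_p(u,v)=\langle T_0u+Bp,v-u\rangle$, where $T_0=Q+M_0$.

Suppose that both conditions fail. Passing to a subsequence, we find a degenerate sequence $w_n\rightharpoonup w$ for which $b_n=Bw_n-Bw\rightharpoonup0$ falls under one of two cases.

1. $\inf\|b_n\|>0$. We put $x_n=-b_n/\lambda$.
2. $b_n\to0$ and $q$ is not weakly l.s.c. Since $q(x+x_n)=q(x)+q(x_n)+o(1)$ for weakly null $\{x_n\}$, we can choose $x_n\rightharpoonup0$ with $\limsup q(x_n)<0$.

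In both cases $x_n\rightharpoonup0$, $y_n:=-b_n-Qx_n\rightharpoonup0$ and $\liminf\langle y_n,x_n\rangle>0$. Put $x_0=y_0=0$. By weak convergence we can pass to a subsequence for which the mixed products $\langle y_n,x_k\rangle$, $n\ne k$, are uniformly small. Then, for some $\alpha>0$,
$$\langle y_n-y_k,x_n-x_k\rangle\ge2\alpha\qquad(n,k\ge0,\ n\ne k).$$

By Lemma 1(b) there are unit vectors $v_n$ and numbers $\varepsilon_n\to0$ with $\varepsilon_n>\sigma_{w_n}(v_n)+q(v_n)^+$. Discard finitely many terms and choose a small vector $e\ne0$, so that the points
$$a_0=-Bw+e,\qquad a_1=-Bw+y_1,\qquad a_n=-Bw+y_n-\varepsilon_nv_n\quad(n\ge2)$$
satisfy the hypothesis of Lemma 4. Put $N_0=0$ and, for $n\ge1$,
$$N_nx=\langle x,v_n\rangle Qv_n-\langle x,Qv_n\rangle v_n+q(v_n)^-\langle x,v_n\rangle v_n.$$
These operators are monotone and uniformly bounded, and
$$\langle(Q+N_n)x,v_n\rangle=q(v_n)^+\langle x,v_n\rangle.$$
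Take $M_0$ and $\delta$ from Lemma 4. Let $K$ be the closed ball centered at $0$ of radius $\sup\|x_n\|+2$. By construction,
$$T_00+Bw=e,\qquad T_0x_1+Bw_1=0,\qquad T_0x_n+Bw_n=-\varepsilon_nv_n\quad(n\ge2).$$
Thus $(w_1,x_1)$ is feasible and $g_{w_n}(x_n)\to0$.

An interior point $u$ of $K$ belongs to $S(p)$ only if $T_0u+Bp=0$. By continuity, this equation has no solution near $(w,0)$. For $n\ge2$, $p\in U$ with $\|p-w_n\|\le1$, and $\|x\|\le\delta$, we have
$$\langle T_0(x_n+x)+Bp,v_n\rangle=\langle B(p-w_n),v_n\rangle+q(v_n)^+\langle x,v_n\rangle-\varepsilon_n<0.$$
Hence the feasible set has positive distance from the weakly compact set
$$\Sigma=\{(w_n,x_n):n\ge2\}\cup\{(w,0)\}.$$

The cost $\mathcal J=\operatorname{dist}(\cdot,\Sigma)$ is Lipschitz, coercive and weakly l.s.c. So the data are admissible and $0<\beta(0)<\infty$. On the other hand, $F_P(d)\le P(0,d\,g_{w_n}(x_n))\to0$ for every $d$. The duality gap is therefore positive. □

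*Proof of Theorem 5.* The implication (a)⇒(b) follows from Lemma 3, as in the last paragraph of the proof of Theorem 3. For (b)⇒(c), take $P(y,z)=y+z+\sqrt z$.

Suppose that (c) holds and (a) fails. By Theorem 4, $(C_2)$ holds. Take a degenerate sequence $w_n\rightharpoonup w$. Then $Bw_n\to Bw$, and (5.2) gives $\kappa(w)=0$. So there are unit vectors $v_n\rightharpoonup v$ with $\sigma_w(v_n)\to0$ and $\limsup q(v_n)\le0$.

Choose a strictly decreasing sequence $\varepsilon_n\in(0,2^{-n}]$, $n\ge1$, such that $P(1-2^{-n},z)<1$ for $0\le z\le3n\varepsilon_n$. We construct data (5.4), a compact convex subset $K$ of the unit ball, and points $u_n\in K$ such that
$$0\in S(w),\qquad S(p)\subset\{0\}\ \text{ if }\|p-w\|\le1,\qquad\|u_n\|=2^{-n},\qquad g_w(u_n)\le3\varepsilon_n.\tag{5.5}$$
Since $K$ is compact, the cost $\mathcal J(p,u)=\|p-w\|+1-\|u\|$ is then admissible, and $\beta(0)=1$. Evaluating at $(w,u_n)$ with $n\ge d$ gives $F_P(d)<1$ for every $d$, contrary to (c).

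*Case $v\ne0$.* Weak lower semicontinuity gives $q(v)\le0$ and $\sigma_w(v)=0$. Normalize $v$ so that $\|v\|=1$. Choose an odd, continuous, strictly increasing function $\vartheta$ with $\vartheta(2^{-n})=\varepsilon_n$. Put
$$K=\{-sv:0\le s\le1\},\qquad M_0u=-Bw+[\vartheta(\langle u,v\rangle)-q(v)\langle u,v\rangle]v.$$
For $p\in U$ with $\|p-w\|\le1$ we have $\langle T_0(-sv)+Bp,v\rangle\le-\vartheta(s)$, with equality for $p=w$. Hence $\Psi_p(-sv,0)<0$ for $s>0$, and $g_w(-sv)=s\vartheta(s)$. This gives (5.5) with $u_n=-2^{-n}v$.

*Case $v=0$.* The vectors $v_n-Qv_n/\lambda$ tend weakly to $0$, and
$$q(v_n-Qv_n/\lambda)\le q(v_n)-\|Qv_n\|^2/\lambda.$$
Since $q$ is weakly l.s.c., it follows that $Qv_n\to0$. Pass to a subsequence of $\{v_n\}$ such that
$$\|Qv_n\|+\sigma_w(v_n)<\varepsilon_n/2,\qquad|\langle v_n,v_k\rangle|\le\varepsilon_n/2\quad(k<n).$$
Then $\xi=\sum_k\varepsilon_kv_k$ satisfies $\varepsilon_n/2\le\langle\xi,v_n\rangle\le3\varepsilon_n/2$. Put
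$$K=\Big\{-\sum_ns_nv_n:0\le s_n\le2^{-n}\Big\},\qquad M_0\equiv-Bw-\xi.$$
For $u\in K$ and $p\in U$ with $\|p-w\|\le1$, we have $\langle T_0u+Bp,v_n\rangle<0$ for all $n$. If $u\ne0$, then some $s_n$ is positive, and the test point $u+s_nv_n$ shows that $u\notin S(p)$. Since $\langle\xi,\cdot\rangle\le0$ on $K$, we have $0\in S(w)$. Finally, $u_n=-2^{-n}v_n$ satisfies
$$g_w(u_n)\le2\|Qv_n\|+\langle\xi,v_n\rangle\le3\varepsilon_n.$$
This proves (5.5). □

*Remark 3.* Condition $(C_2)$ can hold when $(C_1)$ fails and $B$ is not strongly continuous on $U$. Let $U$ be the unit ball of $V=X=\ell^2$, and let $B=I$, $m_A=m_J=1$ and $\gamma v=\langle v,e_1\rangle$. Then $\kappa(e_1)=0$. For unit vectors $v$,
$$q(v)=1-\langle v,e_1\rangle^2,\qquad\sigma_w(v)\ge\tfrac12(1-\langle w,v\rangle).$$
So every degenerate sequence approaches $\{\pm e_1\}$ in norm, and $(C_2)$ holds.

## 6. COROLLARIES

For unconstrained controls the criterion becomes explicit.

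**Corollary 1.** *In the setting of Section 5, let $U=V$ and $m_A>0$, let $\gamma$ be compact, and let $P$ be continuous. The zero duality gap property holds for all admissible data if and only if $B$ is compact or*
$$m_J\|\gamma v\|^2<m_A\|v\|^2,\qquad\forall v\in\ker B^*\setminus\{0\}.\tag{6.1}$$
*Moreover, (6.1) is equivalent to each assertion of Theorem 5. It holds for every $m_J$ if $B$ has dense range.*

*Proof.* Here $q$ is weakly l.s.c. and $\sigma_w(v)=\|B^*v\|$, so $\kappa$ is constant. If (6.1) fails, then $\kappa=0$.

Conversely, let $\kappa=0$. There are unit vectors $v_n\rightharpoonup v$ with $B^*v_n\to0$ and $\limsup q(v_n)\le0$. Then $B^*v=0$ and $m_J\|\gamma v\|^2\ge m_A\ge m_A\|v\|^2$. Thus $v\ne0$ and (6.1) fails.

Hence $(C_1)$ is equivalent to (6.1). When it fails, every sequence is degenerate, and $(C_2)$ says that $B$ is compact. Apply Theorems 4 and 5. □

Bounded control sets, such as boxes in $L^2$, may violate both $(C_1)$ and $(C_2)$. The next result gives a condition under which a gap is nevertheless exceptional. The use of a monotone value function follows Clarke's argument for generic calmness [3, Section 6.4].

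**Corollary 2.** *In the setting of Section 2, assume $(H)$. Let $K$ be constant, let $B:V\to X^*$ be linear and bounded, and let $q$ be given by (2.5) with $m_A>0$. Let $U_0\ni0$ be closed and convex, and suppose that $q(v)>0$ whenever $v\ne0$ and $\sup_{p\in U_0}\langle Bp,v\rangle\le0$. Let $\mathcal J:V\times K\to\mathbb R_+$ be Lipschitz on bounded sets and satisfy $(H_{\mathcal J})$ for each $U=sU_0$, $s>0$.*

*Then the zero duality gap property holds for all but countably many $s$, and (4.2) holds for almost every $s$.*

*Proof.* Put $H=\{Bp:p\in U_0,\ \|p\|\le1\}$. The weak limit argument in Corollary 1 shows that $\max\{q,\sigma_H\}\ge c>0$ on the unit sphere. Let $b(s)$ be the value of (2.1) for $U=sU_0$. This function is finite and nonincreasing.

Fix $s$, and apply Theorem 1(b) with $r$ and $t$ as in the proof of Theorem 3. The corrected control lies in $sU_0+tU_0=(s+t)U_0$. Hence there is $C$ such that
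$$b\big(s+C\sqrt{g_w(u)}\big)\le\mathcal J(w,u)+C\sqrt{g_w(u)}$$
for all $(w,u)\in Z$ with $g_w(u)$ small. If $b$ is continuous at $s$, this gives $\beta(0)\le\beta(0+)$. If $b$ is differentiable at $s$, it gives (4.2) for these pairs, and then on $G$ as in Theorem 3. A monotone function has at most countably many discontinuities and is differentiable almost everywhere. □

**Example 1.** Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain. Let $X=H_0^1(\Omega)$ with norm $\|\nabla\cdot\|_{L^2}$, let $E=L^2(\Omega)$, and let $\gamma$ be the embedding. We control a force and an obstacle:
$$w=(p,\psi)\in U=V=E\times X,\qquad Bw=-\gamma^*p,\qquad K(w)=\{v\in X:v\ge\psi\}.$$
Take $A=-\Delta$, $f=0$ and $J(z)=\int_\Omega j(z)\,dx$. Here $|j(s)|\le C(1+s^2)$ and $j(s)+m_Js^2/2$ is convex, with $m_J$ arbitrarily large. Let $\mathcal J\ge0$ be coercive in $(w,u)$ and Lipschitz on bounded sets. It need not be weakly l.s.c.

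The choice $u=\psi=0$, $p\in\partial J(0)$ is feasible, so $(H_{\mathcal J})$ holds. In (2.6) we may take $H(w)=\{\gamma^*p:\|p\|_E\le1\}$. For $\|v\|_X=1$ we then have $\sigma_w(v)=\|v\|_E$ and $q(v)=1-m_J\|v\|_E^2$. Thus $\kappa$ is a positive constant, and Theorems 2 and 3 apply.

The Mosco hypothesis of [8] fails in this example. Let $\Omega_n$ be balls shrinking to a point $x_0\in\Omega$, and let $\psi_n$ be the positive multiple of $(-\Delta)^{-1}\mathbf 1_{\Omega_n}$ with norm $1$. Since $C_c^\infty(\Omega\setminus\{x_0\})$ is dense in $X$, we have $\psi_n\rightharpoonup0$. Since $-\Delta\psi_n\ge0$, every $v\ge\psi_n$ satisfies $\|v\|_X\ge(v,\psi_n)_X\ge1$. Hence $0\in K(0,0)$ is not a strong limit of points of $K(0,\psi_n)$.

## REFERENCES

[1] H. Brézis, L. Nirenberg, and G. Stampacchia, "A remark on Ky Fan's minimax principle," *Boll. Un. Mat. Ital. (4)*, vol. 6, pp. 293–300, 1972.

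[2] O. Chadli, Q. H. Ansari, and S. Al-Homidan, "Augmented Lagrangian methods for optimal control problems governed by mixed quasi-equilibrium problems with applications," *Optimal Control Appl. Methods*, vol. 42, pp. 1178–1205, 2021.

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*. New York: Wiley, 1983.

[4] K. Fan, "A minimax inequality and applications," in *Inequalities III*. New York: Academic Press, 1972, pp. 103–113.

[5] N. V. Hung, S. Migórski, V. M. Tam, and S. Zeng, "Gap functions and error bounds for variational-hemivariational inequalities," *Acta Appl. Math.*, vol. 169, pp. 691–709, 2020.

[6] A. D. Ioffe, "Metric regularity. Theory and applications – a survey," arXiv:1505.07920, 2015.

[7] E. M. Kalmoun, "On local minimizers of the gap penalty for generalized bilevel programs," arXiv:2612.32369, 2026.

[8] F. Long and B. Zeng, "Lagrangian methods for optimal control problems governed by quasi-hemivariational inequalities," *Miskolc Math. Notes*, vol. 21, pp. 969–982, 2020.

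[9] P. Marcotte and D. L. Zhu, "Exact and inexact penalty methods for the generalized bilevel programming problem," *Math. Program.*, vol. 74, pp. 141–157, 1996.

[10] R. A. Poliquin and R. T. Rockafellar, "Tilt stability of a local minimum," *SIAM J. Optim.*, vol. 8, pp. 287–299, 1998.

[11] A. M. Rubinov, X. X. Huang, and X. Q. Yang, "The zero duality gap property and lower semicontinuity of the perturbation function," *Math. Oper. Res.*, vol. 27, pp. 775–791, 2002.

[12] F. A. Valentine, "A Lipschitz condition preserving extension for a vector function," *Amer. J. Math.*, vol. 67, pp. 83–93, 1945.

[13] B. Vexler, "Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations," arXiv:2611.36641, 2026.

[14] Z. Wang, Z. Chen, Z. Chen, and S. Yao, "Lagrangian methods for optimal control problems governed by a mixed quasi-variational inequality," *Optim. Lett.*, vol. 12, pp. 1357–1371, 2018.

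[15] J. J. Ye, D. L. Zhu, and Q. J. Zhu, "Exact penalization and necessary optimality conditions for generalized bilevel programming problems," *SIAM J. Optim.*, vol. 7, pp. 481–507, 1997.

[16] E. Zeidler, *Nonlinear Functional Analysis and Its Applications, II/B*. New York: Springer, 1990.

[17] Y. Y. Zhou, X. Q. Yang, and K. L. Teo, "Optimal control problems governed by a variational inequality via nonlinear Lagrangian methods," *Optimization*, vol. 55, pp. 187–203, 2006.
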